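\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent\textbf{\textit{Proof}}\quad}{\hfill\rule{2mm}{2mm}\par}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of the Probabilistic Controllability and Observability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The control of probabilistic discrete event systems (PDESs) under partial observation is revisited in the model of Deng, Yang and Qiu, where disabling an event leaves the probabilities of the other events unchanged.
Their main theorem states that a probabilistic sublanguage of the plant can be achieved by a probabilistic supervisor if and only if it is probabilistic controllable and observable.
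A short proof of this theorem is given directly from the definitions.
It rests on one explicit supervisor, which compares the specification with a uniformly random multiple of the plant, and it needs neither Farkas' lemma nor an intermediate scaling-factor function.
In addition, for every probabilistic sublanguage of the plant, the same supervisor is shown to generate the infimal probabilistic controllable and observable superlanguage.
\end{abstract}

\section{Introduction}

A discrete event system (DES) changes its state when an event occurs, and a supervisor restricts its behavior by disabling events \cite{RW}.
For supervisors that see only some of the events, Lin and Wonham \cite{LW} and Cieslak \emph{et al.} \cite{Cieslak} characterized the achievable specifications by controllability and observability.
Formulas for the least achievable superlanguage of a specification were found in \cite{Rudie} and \cite{Shayman}, and its state complexity was studied in \cite{Masopust}.

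A \emph{probabilistic discrete event system} (PDES) attaches a probability to each transition.
Kumar and Garg \cite{Kumar} controlled such systems by deterministic supervisors.
Lawford and Wonham \cite{Lawford} and Pantelic \emph{et al.} \cite{Pantelic} allowed the supervisor to disable events at random, with the probability of a disabled event shared among the remaining events.
These works assume full observation.

Deng, Yang and Qiu \cite{DYQ} treated random supervisors under partial observation, in a model where the probability of a disabled event goes to termination.
Their main result is the \emph{probabilistic controllability and observability theorem} \cite[Theorem 2]{DYQ}, for which they later gave a decentralized counterpart \cite{DQY}.
Its proof has two stages.
The first shows that supervisors are equivalent to \emph{scaling-factor functions}.
For $m$ controllable events, this is done by encoding the control patterns in a matrix with $2^m$ columns, applying Farkas' lemma, and refuting the dual system by an estimate on subset sums.
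The second stage builds a scaling-factor function from a representative string for each observation and event, shows that the choice of representatives is immaterial, and verifies the controlled language.

In this paper, we replace both stages by a single rule:
\begin{quote}
\emph{Draw $U$ uniformly from $[0,1)$. Enable a controllable event if, after some string of the specification that matches the observation, its specified probability exceeds $U$ times its probability in the plant.}
\end{quote}
The rule defines a supervisor whether or not the specification is achievable, so there is no linear system to solve and no choice to justify.
Observability is used once in the sufficiency proof, to show that testing all matching strings gives the same answer as testing the string that actually occurred.
The rule is also monotone in the specification, which yields the infimal achievable superlanguage in a few more lines.

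The ingredients have clear precedents.
With $U$ fixed at $0$, the rule is the standard supervisor of the non-probabilistic theory \cite{LW}, \cite{Cieslak}, \cite{CL}.
Cao and Ying \cite{Cao} adapted that supervisor to fuzzy DESs by taking a supremum over matching strings, and a maximum of probability ratios occurs in \cite[Algorithm 3]{DYQ}.
Turning numbers into a random set by one uniform threshold is the familiar device behind the Lov\'asz extension \cite{Lovasz}.
The short necessity argument is that of \cite{DYQ}.
Our contribution is the sufficiency proof obtained by placing the threshold inside the standard supervisor, and its use for the infimal superlanguage.

Section 2 fixes the notation, and Section 3 defines the supervisor.
Section 4 proves the main theorem.
Section 5, on which that proof does not depend, deals with the infimal superlanguage, and Section 6 concludes.

\section{Notation and Preliminaries}

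This section recalls the model of \cite{DYQ}.
The finite event set $\Sigma$ is partitioned into controllable and uncontrollable events, $\Sigma=\Sigma_c\cup\Sigma_{uc}$, and also into observable and unobservable events, $\Sigma=\Sigma_o\cup\Sigma_{uo}$.
The projection $P:\Sigma^*\to\Sigma_o^*$ erases the unobservable events, and $\epsilon$ is the empty string.

\begin{definition}
A \emph{probabilistic language} is a map $L:\Sigma^*\to[0,1]$ with $L(\epsilon)=1$ and $\sum_{\sigma\in\Sigma}L(s\sigma)\le L(s)$ for all $s$.
Its \emph{support} is the prefix-closed set $\supp(L)=\{s : L(s)>0\}$.
For $s\in\supp(L)$ and $\sigma\in\Sigma$, we write
\[
L(\sigma|s)=L(s\sigma)/L(s).
\]
We call $L_1$ a \emph{sublanguage} of $L_2$, written $L_1\subseteq L_2$, if $\supp(L_1)\subseteq\supp(L_2)$ and $L_1(\sigma|s)\le L_2(\sigma|s)$ for all $s\in\supp(L_1)$ and $\sigma\in\Sigma$.
\end{definition}

\begin{definition}
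A PDES is a probabilistic automaton $G=\{X,x_0,\Sigma,\delta,\rho\}$ with a finite state set $X$, an initial state $x_0$, a partial transition function $\delta:X\times\Sigma\to X$, and transition probabilities $\rho:X\times\Sigma\to[0,1]$.
Here $\sum_\sigma\rho(x,\sigma)\le1$, and $\rho(x,\sigma)>0$ exactly when $\delta(x,\sigma)$ is defined.
The \emph{generated language} $L_G$ assigns to a string the product of the probabilities along its path from $x_0$, and $0$ if there is no such path.
\end{definition}

Throughout, $G$ is the plant and $M=L_G$, so that $M(\sigma|s)=\rho(\delta(x_0,s),\sigma)$.
In \cite{DYQ} the specification $L\subseteq M$ is generated by a second automaton $H=\{Q,q_0,\Sigma,\delta_H,\rho_H\}$, so that $L(\sigma|s)=\rho_H(\delta_H(q_0,s),\sigma)$.
We need this assumption only for the algorithm in Section 5.

\section{Partial-Observation Threshold Supervisor}

In this section, we recall how a probabilistic supervisor acts on the plant, and then define the supervisor used in all the proofs.

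\begin{definition}[\cite{DYQ}]
A \emph{control pattern} is a set $\theta$ with $\Sigma_{uc}\subseteq\theta\subseteq\Sigma$.
A \emph{probabilistic P-supervisor} $S$ assigns to each observation $t\in P(\supp(M))$ a probability distribution $S(t)$ on the control patterns.
Let $\Pr[\sigma\in S(t)]$ denote the total probability of the patterns that contain $\sigma$.
The \emph{controlled language} is given by $L_{S/G}(\epsilon)=1$ and
\begin{equation}\label{eq:loop}
L_{S/G}(s\sigma)=L_{S/G}(s)\,M(\sigma|s)\,\Pr[\sigma\in S(P(s))],
\end{equation}
where the right side is read as $0$ if $s\notin\supp(M)$.
\end{definition}

Since the last factor lies in $[0,1]$, $L_{S/G}$ is a probabilistic language and $L_{S/G}\subseteq M$.

\begin{definition}
Let $L\subseteq M$. For an observation $t$ and $u\in[0,1)$, let $\theta_L(t,u)$ consist of $\Sigma_{uc}$ and all $\sigma\in\Sigma_c$ that pass the test
\begin{equation}\label{eq:test}
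L(\sigma|s')>u\,M(\sigma|s')\quad\text{for some } s'\in\supp(L)\text{ with }P(s')=t.
\end{equation}
The \emph{threshold supervisor} $S_L$ assigns to $t$ the distribution of $\theta_L(t,U)$, where $U$ is uniform on $[0,1)$.
\end{definition}

\begin{remark}
The pattern $\theta_L(t,u)$ can only lose events as $u$ grows.
Hence the values of $u$ that give a fixed pattern form an interval, whose length is the probability of that pattern.
In particular, $S_L(t)$ uses at most $|\Sigma_c|+1$ of the $2^{|\Sigma_c|}$ patterns.
\end{remark}

\section{Probabilistic Controllability and Observability Theorem}

We first state the two conditions of \cite[Definitions 13 and 14]{DYQ} in our notation, and then prove the main theorem.

\begin{definition}
A probabilistic language $L\subseteq M$ is \emph{probabilistic controllable} if, for all $s\in\supp(L)$ and $\sigma\in\Sigma_{uc}$,
\begin{equation}\label{eq:C}
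L(\sigma|s)=M(\sigma|s).
\end{equation}
It is \emph{probabilistic observable} if, for all $s,s'\in\supp(L)$ with $P(s)=P(s')$ and all $\sigma\in\Sigma_c$,
\begin{equation}\label{eq:O}
M(\sigma|s)\,L(\sigma|s')=M(\sigma|s')\,L(\sigma|s).
\end{equation}
\end{definition}

\begin{theorem}[Deng, Yang and Qiu]\label{thm:main}
Let $G$ be a PDES and let $L\subseteq M=L_G$ be a probabilistic language.
Some probabilistic P-supervisor $S$ satisfies $L_{S/G}=L$ if and only if $L$ is probabilistic controllable and probabilistic observable.
\end{theorem}

\begin{proof}
The recursion (\ref{eq:loop}) has exactly one solution with value $1$ at $\epsilon$.
At a string $s\notin\supp(L)$, the language $L$ satisfies it in the form $0=0$.
Hence $L_{S/G}=L$ if and only if
\begin{equation}\label{eq:step}
L(\sigma|s)=M(\sigma|s)\Pr[\sigma\in S(P(s))]\quad\text{for all } s\in\supp(L),\ \sigma\in\Sigma.
\end{equation}

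For necessity, assume (\ref{eq:step}).
An uncontrollable event lies in every pattern, which gives (\ref{eq:C}).
If $P(s)=P(s')=t$, both sides of (\ref{eq:O}) equal $M(\sigma|s)M(\sigma|s')\Pr[\sigma\in S(t)]$.

For sufficiency, we check (\ref{eq:step}) for $S=S_L$.
If $\sigma\in\Sigma_{uc}$ it is (\ref{eq:C}), and if $M(\sigma|s)=0$ both sides vanish because $L\subseteq M$.
Otherwise put $r=L(\sigma|s)/M(\sigma|s)\in[0,1]$.
By (\ref{eq:O}), the inequality in (\ref{eq:test}) for $t=P(s)$ reads
\[
r\,M(\sigma|s')>u\,M(\sigma|s').
\]
If $u\ge r$, no $s'$ satisfies it. If $u<r$, then $s'=s$ does.
Therefore $\Pr[\sigma\in S_L(P(s))]=\Pr[U<r]=r$, which is (\ref{eq:step}).
\end{proof}

\begin{remark}
The proof shows that $L_{S_L/G}=L$ whenever $L$ is achievable at all.
Thus the supervisor is explicit, whereas in \cite{DYQ} it is recovered from the scaling factors by solving a linear system in $2^{|\Sigma_c|}$ nonnegative unknowns.
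That system can also be solved by tossing an independent coin for each event, as in \cite{Lawford}.
This would avoid Farkas' lemma, but would leave the second stage of the original proof in place.
The test (\ref{eq:test}) does the work of both stages.
\end{remark}

\begin{example}\label{ex:one}
Let $\Sigma_c=\Sigma_o=\{\alpha\}$ and $\Sigma_{uc}=\Sigma_{uo}=\{\tau\}$.
Let the plant have the three transitions
\[
x_0\xrightarrow{\ \tau\ }x_1,\qquad x_0\xrightarrow{\ \alpha\ }x_2,\qquad x_1\xrightarrow{\ \alpha\ }x_2,
\]
with probabilities $\frac12,\frac12,\frac14$, and let the specification have the same transitions with probabilities $\frac12,\frac14,\frac18$.
The strings matching the observation $\epsilon$ are $\epsilon$ and $\tau$.
Their tests for $\alpha$ are $\frac14>\frac u2$ and $\frac18>\frac u4$, and both say $u<\frac12$.
So $S_L(\epsilon)$ adopts $\{\alpha,\tau\}$ and $\{\tau\}$ with probability $\frac12$ each, and the specification is achieved.
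\end{example}

\section{The Infimal Achievable Superlanguage}

The threshold supervisor is defined even when $L$ is not achievable, and in this section we identify its controlled language.
Following \cite{DYQ}, let
\[
PCO(L)=\{R : L\subseteq R\subseteq M,\ R\text{ is probabilistic controllable and observable}\},
\]
and let $\inf\{PCO(L)\}$ denote the member of this class that is a sublanguage of every member, if there is one.
The next theorem shows that there is one, and gives a probabilistic analogue of the formulas in \cite{Rudie} and \cite{Shayman}.

\begin{theorem}\label{thm:inf}
For every probabilistic language $L\subseteq M$, we have $\inf\{PCO(L)\}=L_{S_L/G}$.
\end{theorem}

\begin{proof}
To prove an inclusion $L_1\subseteq L_2$, it suffices to check $L_1(\sigma|s)\le L_2(\sigma|s)$ for $s$ in both supports.
Indeed, $\supp(L_1)\subseteq\supp(L_2)$ then follows by induction on the length of strings.

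We first show that $L_{S_L/G}\in PCO(L)$.
It is a sublanguage of $M$, and it is probabilistic controllable and observable by Theorem \ref{thm:main}.
For $L\subseteq L_{S_L/G}$, it is enough that
\[
L(\sigma|s)\le M(\sigma|s)\Pr[\sigma\in S_L(P(s))]\quad\text{for all } s\in\supp(L),\ \sigma\in\Sigma.
\]
If $\sigma\in\Sigma_{uc}$ or $M(\sigma|s)=0$, this follows from $L\subseteq M$.
Otherwise it holds because $s'=s$ satisfies (\ref{eq:test}) for every $u<L(\sigma|s)/M(\sigma|s)$.

Now let $R\in PCO(L)$.
Since $L\subseteq R$, a string $s'$ that satisfies (\ref{eq:test}) for $L$ also satisfies it for $R$.
Hence $\theta_L(t,u)\subseteq\theta_R(t,u)$ for all $t$ and $u$, and (\ref{eq:loop}) gives $L_{S_L/G}\subseteq L_{S_R/G}$.
By the proof of Theorem \ref{thm:main}, $L_{S_R/G}=R$.
\end{proof}

\medskip
When $L$ has a finite generator, the usual subset construction gives a finite generator of $L_{S_L/G}$.

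\begin{algorithm}\label{alg}
The input consists of $G$ and a PDES $H=\{Q,q_0,\Sigma,\delta_H,\rho_H\}$ with $L=L_H\subseteq M$.
\begin{enumerate}
\item
For $E\subseteq X\times Q$ and $a\in\Sigma_o\cup\{\epsilon\}$, let $N(E,a)$ be the set of pairs $(\delta(x,w),\delta_H(q,w))$ such that $(x,q)\in E$, $w\in a\Sigma_{uo}^*$, and both entries are defined.
\item
Let $k(E,\sigma)=1$ for $\sigma\in\Sigma_{uc}$. For $\sigma\in\Sigma_c$, with $\max\varnothing=0$, let
\[
k(E,\sigma)=\max\{\rho_H(q,\sigma)/\rho(x,\sigma) : (x,q)\in E,\ \rho(x,\sigma)>0\}.
\]
\item
Build $\widetilde H$ on the pairs $(x,E)$ reachable from $(x_0,N(\{(x_0,q_0)\},\epsilon))$ as follows, where $E$ may be empty.
At $(x,E)$, the event $\sigma$ has probability $\rho(x,\sigma)k(E,\sigma)$.
If this is positive, the next state is $(\delta(x,\sigma),N(E,\sigma))$ for $\sigma\in\Sigma_o$, and $(\delta(x,\sigma),E)$ for $\sigma\in\Sigma_{uo}$.
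\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop}
The output $\widetilde H$ of Algorithm \ref{alg} has at most $|X|\,2^{|X||Q|}$ states and generates $\inf\{PCO(L)\}$.
\end{proposition}

\begin{proof}
The bound counts the pairs $(x,E)$. Put
\[
E_t=\{(\delta(x_0,s'),\delta_H(q_0,s')) : s'\in\supp(L),\ P(s')=t\}.
\]
Then $E_\epsilon=N(\{(x_0,q_0)\},\epsilon)$ and $E_{t\sigma}=N(E_t,\sigma)$ for $\sigma\in\Sigma_o$.
So a string $s$ executed by $\widetilde H$ leads to the state $(\delta(x_0,s),E_{P(s)})$.
A string $s'$ with $M(\sigma|s')=0$ never satisfies (\ref{eq:test}), since $L\subseteq M$.
Hence $\sigma\in\theta_L(t,u)$ exactly when $u<k(E_t,\sigma)$, and as $k(E_t,\sigma)\le1$ we get $\Pr[\sigma\in S_L(t)]=k(E_t,\sigma)$.
Thus $L_{\widetilde H}$ obeys (\ref{eq:loop}) for $S=S_L$, and Theorem \ref{thm:inf} applies.
\end{proof}

\medskip
Consequently, Theorem \ref{thm:inf} remains true if all languages are required to have finite generators, as they are in \cite{DYQ}.

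\begin{example}\label{ex:two}
Take the plant of Example \ref{ex:one}, and let $H$ have the single transition $q_0\xrightarrow{\alpha}q_1$, with probability $\frac14$.
This specification forbids $\tau$ and so is not achievable.
At the observation $\epsilon$, the test for $\alpha$ is again $u<\frac12$.
Hence $\inf\{PCO(L_H)\}$ is the specification of Example \ref{ex:one}.
\end{example}

\begin{remark}
Proposition \ref{prop} solves the problem addressed by \cite[Theorem 5]{DYQ}, but with a different automaton.
The construction printed in the May 2018 version needs a repair.
In Example \ref{ex:two}, step 1 of its Algorithm 4 adds a $\tau$-loop at $q_0$, and therefore gives $\alpha$ the probability $\frac14$ after $\tau$, the same as in the plant.
Its Algorithm 3 then finds the maximal ratio $1$ and returns a generator of $M$, which is not infimal.
Algorithm \ref{alg} avoids this by taking ratios only along strings of $\supp(L)$.
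The point has no bearing on the main theorem of \cite{DYQ}.
\end{remark}

\section{Conclusions}

We have revisited the control of PDESs under partial observation in the model of \cite{DYQ}, with the following results for specifications $L\subseteq L_G$.
\begin{enumerate}
\item
The probabilistic controllability and observability theorem has been proved in full by checking one identity for one explicit supervisor.
\item
The same supervisor has been shown to generate the infimal probabilistic controllable and observable superlanguage, which has a finite generator whenever $L$ has one.
\end{enumerate}
The proofs rely on the fact that (\ref{eq:loop}) depends on the supervisor only through the probability of enabling each single event.
This fails when the probability of disabled events is redistributed, as in \cite{Lawford} and \cite{Pantelic}, and we make no claim about that model.
It would be interesting to see whether a threshold rule also shortens the decentralized theory of \cite{DQY}.

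\begin{thebibliography}{99}

\bibitem{RW}
P. J. Ramadge and W. M. Wonham, ``Supervisory control of a class of discrete event processes,'' \emph{SIAM J. Control Optim.}, vol. 25, no. 1, pp. 206--230, 1987.

\bibitem{LW}
F. Lin and W. M. Wonham, ``On observability of discrete-event systems,'' \emph{Inform. Sci.}, vol. 44, no. 3, pp. 173--198, 1988.

\bibitem{Cieslak}
R. Cieslak, C. Desclaux, A. S. Fawaz, and P. Varaiya, ``Supervisory control of discrete-event processes with partial observations,'' \emph{IEEE Trans. Automat. Control}, vol. 33, no. 3, pp. 249--260, 1988.

\bibitem{Rudie}
K. Rudie and W. M. Wonham, ``The infimal prefix-closed and observable superlanguage of a given language,'' \emph{Systems Control Lett.}, vol. 15, no. 5, pp. 361--371, 1990.

\bibitem{Shayman}
R. Kumar and M. A. Shayman, ``Formulae relating controllability, observability, and co-observability,'' \emph{Automatica}, vol. 34, no. 2, pp. 211--215, 1998.

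\bibitem{Masopust}
T. Masopust, ``Complexity of infimal observable superlanguages,'' arXiv:1703.05016, 2017.

\bibitem{Kumar}
R. Kumar and V. K. Garg, ``Control of stochastic discrete event systems modeled by probabilistic languages,'' \emph{IEEE Trans. Automat. Control}, vol. 46, no. 4, pp. 593--606, 2001.

\bibitem{Lawford}
M. Lawford and W. M. Wonham, ``Supervisory control of probabilistic discrete event systems,'' in \emph{Proc. 36th Midwest Symp. Circuits and Systems}, 1993, pp. 327--331.

\bibitem{Pantelic}
V. Pantelic, S. M. Postma, and M. Lawford, ``Probabilistic supervisory control of probabilistic discrete event systems,'' \emph{IEEE Trans. Automat. Control}, vol. 54, no. 8, pp. 2013--2018, 2009.

\bibitem{DYQ}
W. Deng, J. Yang, and D. Qiu, ``Supervisory control of probabilistic discrete event systems under partial observation,'' arXiv:1805.07196, May 2018. All numbering and comparisons in the present paper refer to this version.

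\bibitem{DQY}
W. Deng, D. Qiu, and J. Yang, ``Intersection-based decentralized supervisory control of probabilistic discrete event systems,'' \emph{IEEE Trans. Automat. Control}, vol. 66, no. 12, pp. 6171--6178, 2021.

\bibitem{CL}
C. G. Cassandras and S. Lafortune, \emph{Introduction to Discrete Event Systems}, 2nd ed. Springer, 2008, ch. 3.

\bibitem{Cao}
Y. Cao and M. Ying, ``Observability and decentralized control of fuzzy discrete-event systems,'' \emph{IEEE Trans. Fuzzy Syst.}, vol. 14, no. 2, 2006; arXiv:cs/0405068.

\bibitem{Lovasz}
L. Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983, pp. 235--257.

\end{thebibliography}

\end{document}
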